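# A SECOND ORDER METHOD WHICH FINDS THIRD ORDER MINIMIZERS OF REGULAR NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The use of curvature to steer a nonlinear programming algorithm away from saddle points goes back at least to Mukai and Polak [18]. Their main theorem concerns three times continuously differentiable problems, and assumes that the iterates stay in the region where the constraints are regular. It shows that accumulation points satisfy a second order necessary condition. It also gives quadratic convergence to a nondegenerate strong minimizer when the third derivatives are Lipschitz continuous. Later work weakened the hypotheses (see Facchinei and Lucidi [11], Andreani et al. [4], Gill, Kungurtsev and Robinson [12]) and supplied complexity bounds (see Goyens, Eftekhari and Boumal [14], Ding and Wright [10], Dimou and O'Neill [9], Pei et al. [23]). The condition obtained in these papers tests the Hessian of the Lagrangian on a *subspace* tangent to the constraints. It holds at $x=0$ for $\min\{-x^2\mid 0\le x\le 1\}$ and for $\min\{x^3\mid -1\le x\le 1\}$. Gould and Toint [13] showed that barrier methods can converge to points which fail the stronger test on the critical *cone*.

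Stronger conclusions have been obtained at a price. Nouiehed, Lee and Razaviyayn [22] obtain the second order condition on the cone for linear constraints, with work exponential in the total number of constraints. Cartis, Gould and Toint [7], [8] treat constraints and conditions of order three, but they count only evaluations and assume that nonconvex polynomials can be minimized globally. Anandkumar and Ge [3] reach third order points with polynomial work, by a randomized method for unconstrained problems.

In this paper we present a deterministic method for nonlinear equality and inequality constraints which evaluates no derivative beyond the second. We assume $C^3$ data and, in a uniform form, regularity of the iterates. Every accumulation point $x^*$ of the major iterates then satisfies
$$f(x)\ge f(x^*)-o(\|x-x^*\|^3)\quad\text{for all feasible }x,$$
and quadratic convergence is retained. One iteration at tolerance $\varepsilon$ takes a number of real arithmetic operations polynomial in the size of the problem and in $\log(1/\varepsilon)$.

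Since a purely asymptotic statement can also be had by exhaustive search, the substance of the result is its finite form. Suppose that the third derivatives are Lipschitz continuous, and choose an integer $d$. With $2^{O(d)}/\varepsilon$ times polynomial work, the method reaches a nearly feasible point $\hat x$ such that
$$f(x)\ge f(\hat x)-K(\|x-\hat x\|^4+\varepsilon)$$
for all feasible $x$ within unit distance, provided that at most $d$ constraints are nearly degenerate at $\hat x$. Here $K$ is polynomial in the dimensions and in the constants of the hypotheses. Neither the number of active constraints nor the nullity of the Hessian is restricted. We know of no earlier bound of this kind, even for bound constraints. Under standard complexity hypotheses for Turing machines, the factor $2^{O(d)}$ cannot be made subexponential, the exponent 4 cannot be raised to 5, and regularity cannot be dropped.

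The method has three ingredients: (i) coordinates in which the nearly active constraints become bounds, (ii) the observation, exploited by Ahmadi and Zhang [1], that the Hessian of a cubic is positive semidefinite on a convex set, and (iii) a new procedure for decreasing a cubic subject to $d$ bounds. The procedure combines (ii) with ellipsoidal rounding [15] and with enumeration of faces, as used for quadratics in [5]. Its essential feature is that the length of the step is bounded independently of the coefficients of the cubic.

## 2. Optimality Conditions and Local Coordinates

We study the problem
$$\min\{f(x)\mid g(x)=0,\ h(x)\le 0\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are of class $C^3$. Superscripts denote components, and norms are Euclidean or induced. We write $\ell=f+\langle\mu,g\rangle+\langle\nu,h\rangle$ and
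$$\theta(x)=\|(g(x),h(x)_+)\|,\qquad A_\tau(x)=\{k\mid h^k(x)\ge-\tau\}.$$
For an index set $A$, let $C_A(x)$ be the Jacobian of $(g,h^A)$. When it has full row rank, the least squares multiplier is
$$\lambda_A(x)=(\mu,\nu)=-(C_A(x)^+)^T\nabla f(x).\tag{2}$$

**Definition 1:** A point $x$ is *regular* if $C_{A_0(x)}(x)$ has full row rank. At a regular Kuhn-Tucker point $x^*$, an active inequality is *degenerate* if its multiplier is zero. As in [18], $x^*$ satisfies *SONC* if $\nabla^2_x\ell$ is positive semidefinite on the kernel of $C_{A_0(x^*)}(x^*)$. It satisfies *NSOSC* if this Hessian is positive definite on that kernel and no constraint is degenerate. □

**Definition 2:** A point $x^*\in S$ is a *third order minimizer on $S$* if, for every $a>0$, we have $f(x)\ge f(x^*)-a\|x-x^*\|^3$ for all $x\in S$ near $x^*$. When $S$ is not named, it is the feasible set. □

**Lemma 1:** A regular third order minimizer $x^*$ is a Kuhn-Tucker point, and $\langle\xi,\nabla_x^2\ell\,\xi\rangle\ge0$ for every $\xi$ in its critical cone.

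**Proof:** For each $\eta>0$, $x^*$ is a local minimizer of $f+\eta\|x-x^*\|^2$ on the feasible set. The Kuhn-Tucker conditions and nonnegativity on the critical cone hold at every regular local minimizer [21, Chapter 12]. The multipliers and the cone do not depend on $\eta$, so we may let $\eta\to0$. □

We shall need quantitative forms of regularity and degeneracy.

**Definition 3:** Let $M\ge1$. A point $x$ is *$M$-regular* if (i) $|f(x)|\le M$ and $\theta(x)\le M$; (ii) for $A=A_{1/M}(x)$, the matrix $C_A(x)$ has full row rank and $\|C_A(x)^+\|\le M$; and (iii) the first three derivatives of $(f,g,h)$ have norm at most $M$ on the unit ball about $x$.

For such an $x$ and $0<\tau\le1/M$, let $\delta_\tau(x)$ be the number of $k\in A_\tau(x)$ with $|\nu^k|\le\tau$, where $\nu$ is given by (2) with $A=A_\tau(x)$. □

The bound in (ii) is inherited by subsets of $A$. A compact set of regular points consists of $M$-regular points for some $M$.

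Throughout, $K\ge1$ denotes a number bounded by a fixed polynomial in $n,p,M$ and, where $\tau$ occurs, $1/\tau$. It may increase from one occurrence to the next. A hypothesis such as $\varepsilon\le1/K$ refers to a sufficiently large number of this kind. An *operation* is an arithmetic operation, comparison or square root on real numbers, or an evaluation of the data and their first two derivatives.

We reduce infeasibility by means of the slack variables of [18]. Let $\bar g(x,y)=(g(x),(h^k(x)+(y^k)^2)_k)$. Given $x$, put $y^k=\sqrt{(-h^k(x))_+}$ and
$$(\Delta x,\Delta y)=-D\bar g(x,y)^+\,\bar g(x,y).$$
A *restoration step* replaces $x$ by $x+t\Delta x$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ such that $\theta(x+t\Delta x)\le(1-t/2)\theta(x)$.

**Lemma 2:** At an $M$-regular point, $\|\Delta x\|\le K\theta(x)$ and $t\ge1/K$.

**Proof:** Let $\zeta=D\bar g(x,y)^T\lambda$. Split $\lambda=(\lambda',\lambda'')$, where $\lambda''$ corresponds to the inequalities outside $A_{1/M}(x)$. The slack components of $\zeta$ give $\|\lambda''\|\le\sqrt M\|\zeta\|$. The other components give $\|\lambda'\|\le M(\|\zeta\|+M\|\lambda''\|)$. Hence $D\bar g$ has full row rank and $\|D\bar g^+\|\le K$.

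Now $\|\bar g(x,y)\|=\theta(x)$, while $\theta(x')\le\|\bar g(x',y')\|$ for all $x',y'$. For $t\le1/K$, Taylor's theorem therefore gives $\theta(x+t\Delta x)\le(1-t)\theta(x)+Kt^2\theta(x)^2$. Since $\theta(x)\le M$, the result follows. □

Next we straighten the constraints. Fix $x$ and a set $A$ such that $C=C_A(x)$ has full row rank. Let the columns of $Z$ be an orthonormal basis of $\ker C$. Put $b^k=(-h^k(x))_+$ for $k\in A$, and define
$$F(x')=(h^A(x')+b,\ Z^T(x'-x)),\qquad W=\{w\in\mathbb R^{n-m}\mid w^k\le b^k,\ k\in A\}.$$
Let $\pi=(-\nu,Z^T\nabla f(x))$, with $\nu$ from (2). For $\varepsilon=2^{-j}$, let $\hat X(w)$ be the result of $3j$ iterations, started at $x$, of the map
$$\xi\mapsto\xi-[\,C^+\ \ Z\,]\begin{pmatrix}g(\xi)\\ F(\xi)-w\end{pmatrix}.\tag{3}$$
Finally, let $\omega$ be a nondecreasing modulus of continuity for $D^3(f,g,h)$ on the unit ball about $x$, with $\omega(t)\ge t$.

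**Lemma 3:** Let $x$ be $M$-regular, $0<\tau\le1/M$, $A=A_\tau(x)$, $\varepsilon\le1/K$ and $\theta(x)\le\varepsilon^2$. Put $\rho=\tau/(8M^3)$. There is a $C^3$ map $X$ from $\{\|w\|\le\rho\}$ into the unit ball about $x$ with the following properties, where $\phi=f\circ X$.

(i) $\|X(w)-x\|\le2M(\varepsilon^2+\|w\|)$ and $\|\hat X(w)-X(w)\|\le\varepsilon^3$. If $w\in W$, then $X(w)$ is feasible.

(ii) If $x'$ is feasible and $\|x'-x\|\le\rho/(4M)$, then $w'=F(x')$ lies in $W$, $\|w'\|\le\varepsilon^2+2M\|x'-x\|\le\rho$, and $X(w')=x'$.

(iii) The first three derivatives of $\phi$ are bounded by $K$, $D^3\phi$ has modulus of continuity $K\omega(K\,\cdot)$, and $\|\nabla\phi(w)-\pi\|\le K(\varepsilon^2+\|w\|)$.

**Proof:** The matrix $[C^+\ Z]$ is the inverse of $D(g,F)(x)$ and has norm at most $M$. Hence (3) has Lipschitz constant at most $\frac12$ on the ball about $x$ of radius $r_0=\tau/(2M^2)$. It moves $x$ by at most $M(\varepsilon^2+\|w\|)\le r_0/2$. It therefore maps this ball into itself and has a unique fixed point $X(w)$ there. The inequalities outside $A$ are strict on the ball. This proves (i), and (ii) follows from uniqueness.

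On the same ball, $\|D(g,F)^{-1}\|\le2M$. By the inverse function theorem, the first three derivatives of $\phi$ are fixed sums of compositions of this inverse and the first three derivatives of $f,g,F$, evaluated at $X(w)$. This gives the bounds and the modulus in (iii). The expression for $\nabla\phi$, evaluated at $x$ instead of $X(w)$, equals $\pi$, which gives the last assertion. □

## 3. The Cubic Subproblem

By a *cubic* we mean a polynomial $P$ of degree at most three, and $\|P\|$ denotes the largest absolute value of its coefficients. Let
$$Y_N=\{y\in\mathbb R^N\mid 3y^i\in\{0,1,2,3\},\ \textstyle\sum_iy^i\le1\}.$$
This is the standard interpolation set for cubics. It lies in the unit ball and contains $0$ and the coordinate vectors. A monomial involves at most three variables, so its coefficient is determined by the points of $Y_N$ in the corresponding coordinate subspace. Consequently,
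$$\|P\|\le C_0\max_{y\in Y_N}|P(y)|\tag{4}$$
with an absolute constant $C_0$.

**Lemma 4:** Let $G$ be a cubic on $\mathbb R^N$, let $E$ be the intersection of a ball of radius $r_1$ with $d$ half spaces, and let
$$D=\{v\in E\mid\nabla^2G(v)\succeq0,\ G(v)\le\gamma\}.$$
Suppose that $D$ contains a ball of known radius $r_2$. Then, in a number of operations polynomial in $N$, $d$ and $\log(2r_1/r_2)$, one can find $c$ and a nonsingular matrix $L$ such that
$$D\subset\{c+Ly\mid\|y\|\le1\},\qquad c+\frac{Ly}{2N}\in D\quad\text{for all }y\in Y_N.\tag{5}$$

**Proof:** For $v\notin D$ we can compute $a\ne0$ with $\langle a,v'-v\rangle\le0$ for all $v'\in D$. This is clear if $v\notin E$. If $\nabla^2G(v)\not\succeq0$, symmetric elimination gives $e$ with $\langle e,\nabla^2G(v)e\rangle<0$. The function $v'\mapsto\langle e,\nabla^2G(v')e\rangle$ is affine and nonnegative on $D$, and we take minus its gradient. In the remaining case $G(v)>\gamma$, and $G$ is convex on every segment from $v$ to a point of $D$, so we take $a=\nabla G(v)$.

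We now apply the shallow cut ellipsoid method [6], [15]. For a unit vector $e$ and $0\le\alpha<1/N$, the part of the unit ball where $\langle e,y\rangle\le\alpha$ lies in an explicitly given ellipsoid of relative volume
$$\frac{N(1+\alpha)}{N+1}\left(\frac{N^2(1-\alpha^2)}{N^2-1}\right)^{(N-1)/2},$$
the second factor being omitted if $N=1$. This quantity equals 1 at $\alpha=1/N$, and its logarithmic derivative is at least $1-N\alpha$. At $\alpha=1/(2N)$ it is therefore at most $e^{-1/(8N)}$.

Start with the given ball. Whenever one of the test points in (5) is outside $D$, the vector $a$ provides such a cut. Comparison of volumes shows that there are at most $8N^2\ln(r_1/r_2)$ cuts. □

If the hypothesis on $D$ fails, we stop after this number of cuts, or when $a=0$, and report failure.

**Theorem 1:** There are a nondecreasing polynomial $R(N)\ge1$ and a deterministic procedure with the following properties. The input is a cubic $P$ on $\mathbb R^N$ and a set $V=\{v\mid v^k\le\beta^k,\ k\in B\}$ with $|B|=d$. The procedure stops after $2^{O(d)}\operatorname{poly}(N,\log(2+\|P\|))$ operations. If there is a point $v_0$ such that
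$$v_0\in V,\quad\|v_0\|\le1,\quad P(v_0)\le-3,\quad\nabla^2P(v_0)\succeq-400I,\tag{6}$$
then it returns a point $v\in V$ with $\|v\|\le R(N)$ and $P(v)\le-1$.

**Proof:** All polynomial bounds in $N$ below are absolute and can be fixed in advance.

*Rescaling.* Apply Lemma 4 with
$$G=P+\tfrac{401}2\|v\|^2,\qquad\gamma=802,\qquad E=V\cap\{\|v\|\le2\}.$$
By (6), $D$ contains all points of $V$ within a distance $r=1/((1+\|P\|)\operatorname{poly}(N))$ of $v_0$. It therefore contains a ball of radius $r/(2\sqrt N)$, and we obtain $c$ and $L$ satisfying (5).

If $P\le-1$ at a test point, we return that point. Otherwise $|P|\le802$ at all test points, and (4) shows that $Q(y)=P(c+Ly)$ satisfies $\|Q\|\le\operatorname{poly}(N)$. This bound does not involve $\|P\|$. From (5) we also have $c\in V$, $\|c\|\le2$, $\|L\|\le8N^{3/2}$, and $v_0=c+Ly_0$ with $\|y_0\|\le1$.

After an orthogonal change of the variable $y$, we may write $y=(s,u)$ with $s\in\mathbb R^d$, in such a way that the condition $c+Ly\in V$ involves only $s$. Let $\Sigma$ be the polytope defined by this condition and by $|s^i|\le1$. It is given by $3d$ inequalities, and it contains $0$ and the $s$-component of $y_0$. Write
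$$Q(s,u)=q(s)+\langle a(s),u\rangle+\tfrac12\langle u,H(s)u\rangle+T(u),$$
where $H$ is affine and $T$ is homogeneous of degree three. Choose $S=\operatorname{poly}(N)$ with $S\ge N$, $S\ge\|L\|$, and $|q|,\|a\|,\|H\|\le S$ on $\Sigma$. By (4), we can choose $\eta=1/\operatorname{poly}(N)\le1$ so that $|T|\le\eta$ on $Y_{N-d}$ implies $|T(u)|\le\frac14$ for $\|u\|\le6S$.

We distinguish three cases. The first two do not arise if $d=N$.

*Case 1: $H(s)+\frac14I\not\succeq0$ at a vertex $s$ of $\Sigma$.* There are at most $2^{3d}$ vertices to examine. Take a unit vector $e$ with $\langle e,H(s)e\rangle<-\frac14$, and let $t=4\sqrt S$. The mean of the two values $Q(s,\pm te)$ is at most $S-t^2/8\le-1$. One of the two points gives the required $v=c+Ly$.

*Case 2: $|T(e)|>\eta$ for some $e\in Y_{N-d}$.* Let $t=4S/\eta$. For one choice of sign, $Q(0,\pm te)\le3St^2-\eta t^3\le-1$, and again we are done.

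*Case 3: neither of the above.* Let $\tilde Q=Q-T+\frac14\|u\|^2$. Since $H$ is affine, the Hessian of $\tilde Q$ in $u$ is at least $\frac14I$ throughout $\Sigma$. Thus $\tilde Q$ has a minimizer $\bar y=(\bar s,\bar u)$ on $\Sigma\times\mathbb R^{N-d}$, and
$$\|\bar u\|\le4S,\qquad\|\bar y\|\le5S,\qquad\tilde Q(\bar y)\le\tilde Q(y_0)\le-\tfrac52.$$
Let $\Lambda$ be the affine set on which the inequalities of $\Sigma$ that are active at $\bar s$ hold with equality. Then $\bar y$ is a local minimizer of $\tilde Q$ on $\Lambda$, so the Hessian of the restriction is positive semidefinite at $\bar y$.

There are at most $2^{3d}$ candidates for $\Lambda$. On each we apply Lemma 4, in orthonormal coordinates, with
$$G=\tilde Q+\frac{\|y\|^2}{144S^2},\quad\gamma=-2,\quad E=\{y\in\Lambda\mid\|y\|\le6S,\ (c+Ly)^k\le\beta^k+\zeta,\ k\in B\}.$$
The number $\zeta\in(0,1]$ is chosen below. A candidate consisting of one point is tested directly.

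For the correct $\Lambda$ we have $G(\bar y)\le-\frac94$ and $\nabla^2G(\bar y)\succeq I/(72S^2)$ on $\Lambda$. Hence $D$ contains the ball in $\Lambda$ about $\bar y$ of radius $\zeta/\operatorname{poly}(N)$, and we obtain a point $y\in D$. It satisfies
$$P(c+Ly)\le G(y)+|T(u)|\le-\tfrac74.$$
Projecting $c+Ly$ onto $V$ moves it by at most $\zeta\sqrt N$. With $\zeta=1/((1+\|P\|)\operatorname{poly}(N))$, this increases $P$ by at most $\frac34$, and we return the projection.

In every case the norm of the returned point is bounded by a polynomial in $N$ alone. The operation count follows from Lemma 4. □

## 4. The Algorithm

The algorithm proceeds in stages. Stage $j$ uses the tolerance $\varepsilon=\varepsilon_j=2^{-j}$, the set of scales $\mathcal T=\{1,\frac12,\dots,\varepsilon\}$, and an integer $d_j\ge0$.

The *trial points* at $x$ are formed as follows. There are at most $p+1$ distinct sets $A=A_\tau(x)$ with $\tau>0$. For each one for which $C_A(x)$ has full row rank, construct $b,W,\nu,\pi,\hat X$ as in Section 2. Let $B$ consist of the $\min\{d_j,|A|\}$ indices in $A$ with the smallest $\nu^k$. The trial points are the points $\hat X(w)$ for the following *trial vectors* $w\in W$.

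(T1) For each $t\in\mathcal T$, take the projection $w_t$ of $-t\pi$ onto $W$.

(T2) Consider each set $I$ with $A\setminus B\subset I\subset A$, and each pair $t,\Gamma\in\mathcal T$. Let $N=n-m-|I|$. For $v\in\mathbb R^N$, let $w(v)$ have coordinates $b^k$ for $k\in I$, and remaining coordinates $tv$. If $N=0$, take this single vector. Otherwise let $P$ be the cubic which agrees on $Y_N$ with
$$v\mapsto\big(f(\hat X(w(v)))-f(x)\big)/\Gamma.$$
If $\|P\|\le\varepsilon^{-2}$, apply the procedure of Theorem 1 with the bounds $v^k\le b^k/t$, $k\in A\setminus I$. If it returns a point $v$ satisfying these bounds, take $w(v)$.

We also use the *Newton step* $s$ for a set $A$ at a point $\xi$, defined by
$$\begin{pmatrix}\nabla_x^2\ell(\xi,\lambda_A(\xi))&C_A(\xi)^T\\ C_A(\xi)&0\end{pmatrix}\begin{pmatrix}s\\ \lambda\end{pmatrix}=-\begin{pmatrix}\nabla f(\xi)\\ (g,h^A)(\xi)\end{pmatrix},\tag{7}$$
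where the multipliers outside $A$ are zero.

**Algorithm:**

*Parameters:* an integer $j_0\ge1$, a nondecreasing sequence of integers $d_j\ge0$, and an initial point $x$.

*Step 0:* Set $j=j_0$.

*Step 1:* Set $\varepsilon=2^{-j}$ and $A=A_{\varepsilon^{1/4}}(x)$. Starting from $x$, take at most $j$ Newton steps for $A$, stopping after the first one of length at most $\varepsilon^2$. If there is such a step, and its end point $\xi$ satisfies $\theta(\xi)\le\varepsilon^2$ and $f(\xi)\le f(x)+\varepsilon/4$, set $x=\xi$. Otherwise, or if a step is undefined, leave $x$ unchanged.

*Step 2:* While $\theta(x)>\varepsilon^2$, take a restoration step.

*Step 3:* Form the trial points at $x$. If one of them, $x'$, satisfies $\theta(x')\le\varepsilon^2$ and $f(x')\le f(x)-\varepsilon$, set $x=x'$ and repeat step 3.

*Step 4:* Set $x_j=x$, increase $j$ by one and go to step 1. □

We call the $x_j$ the *major iterates*. The algorithm needs no knowledge of $M$, $\tau$ or $\omega$.

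**Assumption 1:** For some $M$, all the values taken by the current point $x$ are $M$-regular. □

This is our form of the hypothesis in [18] that the iterates stay in the regularity set. It holds whenever they stay in a compact set of regular points, and it places no condition on rejected trial points. It can also be ensured in advance. Suppose that all feasible points are regular and that $\{\theta\le a\}$ is compact for some $a>0$. For small $a$ this set consists of regular points, and the iterates stay in it if the initial point lies in it and $4^{-j_0}\le a$.

Under Assumption 1 every stage is finite, by Lemma 2 and the bound $|f|\le M$.

In the next two propositions, $x=x_j$, $0<\tau\le1/M$, $A=A_\tau(x)$ and $\varepsilon=\varepsilon_j\le1/K$. We use the notation of Lemma 3 and set
$$\Omega=\{w\in W\mid\|w\|\le\rho,\ w^k=b^k\text{ for }k\in A\setminus B\}.$$
If $w\in W$ and $\|w\|\le\rho$, then $\theta(\hat X(w))$ and $|f(\hat X(w))-\phi(w)|$ are at most $M\varepsilon^3\le\varepsilon^2$. Since step 3 accepted no point at $x_j$, it follows that
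$$\phi(w)>f(x)-2\varepsilon\quad\text{for every trial vector }w\text{ for }A\text{ with }\|w\|\le\rho.\tag{8}$$

**Proposition 1:** (i) We have $\|\nabla f(x)+C_A(x)^T\lambda_A(x)\|\le K\sqrt\varepsilon$, and $|\min\{\nu^k,b^k\}|\le K\sqrt\varepsilon$ for $k\in A$.

(ii) Suppose that $\delta_\tau(x)\le d_j$. For every feasible $x'$ with $\|x'-x\|\le1/K$, there is a $w''$ such that
$$w''\in\Omega,\qquad\phi(w'')\le f(x'),\qquad\|w''\|\le K(\|x'-x\|+\sqrt\varepsilon).\tag{9}$$

**Proof:** (i) Since $0\in W$, we have $\|w_t\|\le t\|\pi\|$ and $\langle\pi,w_t\rangle\le-\|w_t\|^2/t$. For a suitable $t\in\mathcal T$ of order $1/K$, Lemma 3 then gives $\|w_t\|\le\rho$ and
$$\phi(w_t)\le f(x)+K\varepsilon^2-\|w_t\|^2/(2t).$$
By (8), $\|w_t\|\le K\sqrt\varepsilon$. The components of $w_t$ are $\min\{t\nu^k,b^k\}$ and $-tZ^T\nabla f(x)$, and $\nabla f+C_A^T\lambda_A=ZZ^T\nabla f$. This proves (i).

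(ii) By (i), every $\nu^k$ exceeds $-\tau$. Hence at most $d_j$ indices have $\nu^k\le\tau$, and they all belong to $B$. For $k\in A\setminus B$ we thus have $\nu^k>\tau$ and, by (i) again, $b^k\le K\sqrt\varepsilon$. By Lemma 3(iii), $\partial\phi/\partial w^k<0$ for these $k$ on a ball about $0$ of radius $1/K$.

Start from $w'=F(x')$ and raise these coordinates to $b^k$. The resulting point $w''$ satisfies the norm bound in (9). The segment from $w'$ to $w''$ therefore lies in that ball, and $\phi(w'')\le\phi(w')=f(x')$. □

**Proposition 2:** Let $\kappa\ge K$, let $w_0$ minimize $\phi(w)+\kappa\|w\|^4$ on $\Omega$, and suppose that the minimum is at most $f(x)$. Put $r=\|w_0\|$ and $\Delta=f(x)-\phi(w_0)$. Then
$$r\le(M/\kappa)^{1/4},\qquad\Delta\le K\big(\varepsilon+r^3\omega(Kr)\big),\tag{10}$$
with $K$ independent of $\kappa$.

**Proof:** We have $\kappa r^4\le\Delta\le M$, which gives the first inequality. Also $\Delta\le2M^2(\varepsilon^2+r)$ by Lemma 3(i). Since $\kappa\ge K$ and $\varepsilon\le 1/K$, we have $(1+2R(n))r<\rho$ and $\Delta\le1$. The second inequality in (10) is immediate if $r<\varepsilon$ or $\Delta<32\varepsilon$, so we exclude these cases. There are then $t,\Gamma\in\mathcal T$ with
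$$r\le t<2r,\qquad\Delta/8<\Gamma\le\Delta/4.$$

Let $I=\{k\in A\mid w_0^k=b^k\}$. The triple $I,t,\Gamma$ occurs in (T2). If $N=0$, then $w_0$ is a trial vector, contrary to (8). So $N\ge1$, and $w_0=w(v_0)$ with $\|v_0\|\le1$. Put
$$\psi(v)=(\phi(w(v))-f(x))/\Gamma.$$
Since $\|b^I\|\le r$, we have $\|w(v)\|\le(1+2R(n))r$ for $\|v\|\le R(n)$, so $\psi$ is defined on that ball.

The point $w_0$ is an unconstrained local minimizer of $\phi+\kappa\|w\|^4$ in the coordinates outside $I$. The Hessian of $\|w\|^4$ is at most $12\|w\|^2$ times the identity. Hence $\psi(v_0)\le-4$, and the least eigenvalue of $\nabla^2\psi(v_0)$ is at least
$$-12\kappa r^2t^2/\Gamma\ge-48\Delta/\Gamma\ge-384.$$

Let $\psi_3$ be the Taylor cubic of $\psi$ at $0$. By Lemma 3(iii), $\psi-\psi_3$ and its Hessian are bounded by $Kr^3\omega(Kr)/\Gamma$ for $\|v\|\le R(n)$. On $Y_N$ we have $|P-\psi|\le M\varepsilon^3/\Gamma$. Applying (4) to $P-\psi_3$, we obtain
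$$|P(v)-\psi(v)|+\|\nabla^2P(v)-\nabla^2\psi(v)\|\le\frac{K(\varepsilon+r^3\omega(Kr))}{\Delta}\quad\text{for }\|v\|\le R(n).\tag{11}$$
Moreover, $\|P\|\le K/\varepsilon\le\varepsilon^{-2}$ by (4).

Suppose that the right side of (11) is at most $\frac12$. Then $v_0$ satisfies (6), and Theorem 1 yields a trial vector $w(v)$ with $\|v\|\le R(n)$ and $\psi(v)\le-\frac12$. Thus $\phi(w(v))\le f(x)-\Gamma/2\le f(x)-2\varepsilon$, which contradicts (8). The right side of (11) therefore exceeds $\frac12$, and (10) follows. □

We can now state the main result.

**Theorem 2:** Suppose that $f,g,h$ are of class $C^3$ and that Assumption 1 holds.

(a) Every accumulation point $x^*$ of $\{x_j\}$ is feasible and regular and satisfies SONC. It is a third order minimizer for (1) if its number of degenerate constraints is at most $\sup_jd_j$. In particular, if $d_j\to\infty$, every accumulation point is a third order minimizer.

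(b) If an accumulation point $x^*$ of $\{x_j\}$ satisfies NSOSC, then $x_j\to x^*$. For some $C$ and all large $j$, the point $x_{j+1}$ is obtained from $x_j$ by a single Newton step, and
$$\|x_{j+1}-x^*\|\le C\|x_j-x^*\|^2.$$

(c) One execution of step 3 in stage $j$ takes $2^{O(d_j)}\operatorname{poly}(n,p,j)$ operations. The point $x_j$ is reached after $O(M/\varepsilon_j)$ such executions, and after $2^{O(d_j)}\operatorname{poly}(n,p,M,j)/\varepsilon_j$ operations in all.

(d) Suppose that $D^3(f,g,h)$ has Lipschitz constant $M$ on the unit ball about $x_j$, and that $\delta_\tau(x_j)\le d_j$ for some $\tau\in(0,1/M]$. Then $\theta(x_j)\le\varepsilon_j^2$ and
$$f(x')\ge f(x_j)-K\big(\|x'-x_j\|^4+\varepsilon_j\big)\tag{12}$$
for all feasible $x'$ with $\|x'-x_j\|\le1$, where $K$ is bounded by a fixed polynomial in $n,p,M,1/\tau$.

**Proof:** (a) We work along a subsequence converging to $x^*$. Feasibility follows from $\theta(x_j)\le\varepsilon_j^2$, and regularity from Assumption 1.

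Choose $\tau\le1/M$ smaller than every nonzero $|h^k(x^*)|$. Eventually $A_\tau(x_j)=A_0(x^*)$; call this set $A$. By Proposition 1(i), $x^*$ is a Kuhn-Tucker point with multiplier $\lambda_A(x^*)$. Decrease $\tau$ below every positive inequality multiplier. Then $\delta_\tau(x_j)$ is eventually at most the number of degenerate constraints at $x^*$.

If this number is at most $\sup_jd_j$, let $S$ be the feasible set. Otherwise let $S$ be the set of feasible points with $h^A=0$. In both cases, for $x'\in S$ near $x^*$ and $j$ large, there is a $w''$ satisfying (9). In the first case this is Proposition 1(ii), and in the second we take $w''=F(x')$. We may use a single modulus $\omega$, valid on the ball of radius 2 about $x^*$.

Suppose that $x^*$ is not a third order minimizer on $S$. Then there are $a>0$ and points $x'\in S$, with $s=\|x'-x^*\|>0$ arbitrarily small, such that $f(x')\le f(x^*)-as^3$. For each of them and all large $j$,
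$$\phi(w'')\le f(x_j)-\tfrac34as^3,\qquad\|w''\|\le K_0s,$$
where $K_0\ge1$ does not depend on $s$. Put $a'=a/(4K_0^4)$ and $\kappa=a'/s$. For small $s$, Proposition 2 applies, the minimum being at most $f(x_j)-as^3/2$. Since $r^4/s+s^3\ge r^3$, we get
$$\Delta\ge a'r^4/s+\tfrac12as^3\ge a'r^3+\tfrac14as^3.$$
Now $r\le(Ms/a')^{1/4}$, so we can fix $s$ small enough that $K\omega(Kr)\le a'$ in (10) for all large $j$. Then $as^3/4\le K\varepsilon_j$ for all large $j$, which is impossible.

Thus $x^*$ is a third order minimizer on $S$. In either case Lemma 1, applied with the constraints in $A$ treated as equalities, gives SONC.

(b) Stage $i>j_0$ starts with $\theta\le4\varepsilon_i^2$. By Lemma 2, for large $i$ its restoration steps have total length at most $K\varepsilon_i^2$. The stage therefore increases $f$ by at most $\varepsilon_i/4+K\varepsilon_i^2$. Summing over $i>j$ and using the fact that $x^*$ is an accumulation point, we find that
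$$f(x_j)\ge f(x^*)-\varepsilon_j/2\quad\text{for all large }j.\tag{13}$$

Let $A=A_0(x^*)$ and $\lambda^*=\lambda_A(x^*)$. By NSOSC, the matrix in (7) has a bounded inverse near $x^*$. Since $\lambda_A$ is Lipschitz continuous there, Taylor's theorem shows that this matrix maps $(\xi+s-x^*,\lambda-\lambda^*)$ to a vector of norm $O(\|\xi-x^*\|^2)$. Hence, on a small ball $U$ about $x^*$,
$$\|\xi+s-x^*\|\le C\|\xi-x^*\|^2\le\tfrac12\|\xi-x^*\|.\tag{14}$$

Suppose that $x_{j-1}\in U$, with $U$ small and $j$ large, and write $\varepsilon=\varepsilon_j$. The multipliers $\nu^k$, $k\in A$, are positive and bounded away from zero on $U$. Proposition 1(i) thus gives $h^k(x_{j-1})\ge-K\sqrt\varepsilon$ for $k\in A$, so step 1 selects the set $A$.

By (14), a Newton step of length at most $\varepsilon^2$ occurs within $j$ steps, and its end point $\xi$ satisfies $\|\xi-x^*\|\le4C\varepsilon^4$. By Lemma 3, $x_{j-1}$ is within $K\varepsilon^2$ of a feasible point. As $x^*$ is a local minimizer, $f(x_{j-1})\ge f(x^*)-K\varepsilon^2$. Hence $\xi$ is accepted and step 2 does nothing.

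A success in step 3 would give $f(x_j)\le f(x^*)+O(\varepsilon^4)-\varepsilon$, contrary to (13). Therefore $x_j=\xi\in U$. Induction gives convergence and the quadratic estimate. The errors are then $o(\varepsilon_j^2)$, so eventually the first Newton step is accepted.

(c) Step 3 uses at most $(p+1)2^{d_j}(j+1)^2$ cubics. Each requires $O(n^3)$ evaluations of $\hat X$ and at most one call of the procedure of Theorem 1, with $\|P\|\le4^j$ and at most $d_j$ bounds. In stage $i$, step 3 is executed at most $2M/\varepsilon_i+1$ times. By Lemma 2, steps 1 and 2 take $\operatorname{poly}(n,p,M,i)$ operations. Summing over $i\le j$ gives the result.

(d) Since $f(x')\ge f(x_j)-M$ on the unit ball, we may assume that $\varepsilon_j$ and $\|x'-x_j\|$ are at most $1/K$. Take $w''$ from (9), and let $\omega(t)=Mt$. Then (10) gives $\Delta\le K(\varepsilon_j+r^4)$. Fix a polynomially bounded $\kappa$ which is admissible in Proposition 2 and at least as large as this last $K$. Whether or not the minimum in Proposition 2 is at most $f(x_j)$, it is at least $f(x_j)-K\varepsilon_j$. Hence
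$$f(x')\ge\phi(w'')\ge f(x_j)-K\varepsilon_j-\kappa\|w''\|^4,$$
and (12) follows from (9). □

The choice $d_j=\lfloor\log_2j\rfloor$ gives third order minimizers in the limit, with work per iteration polynomial in $n$, $p$ and $\log(1/\varepsilon_j)$. The choice $d_j=d+\lfloor\log_2j\rfloor$ gives the finite bound stated in the Introduction. If $d_j\ge p$, the hypothesis on $\delta_\tau$ in (d) holds automatically.

## 5. Limits to Further Improvement

Consider a class of problems with polynomial data and rational coefficients of polynomially bounded size. We say that an algorithm *attains the exponent $q$* on this class if there is a polynomial $K(n)$ with the following property. Given a problem and $\varepsilon\in(0,1)$, the algorithm returns a point within $\varepsilon$ of a feasible $x$ such that
$$f(x')\ge f(x)-K(n)(\|x'-x\|^q+\varepsilon)\quad\text{for all feasible }x'\text{ with }\|x'-x\|\le\tfrac12.\tag{15}$$
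For small $\varepsilon_j$, (12) and Lemma 3(i) provide such a point with $q=4$.

The next result concerns Turing machines. It adapts the reductions of Murty and Kabadi [19] and Nesterov [20]; for related statements, see [2] and [3].

**Proposition 3:** (i) Under the exponential time hypothesis, neither exponent 3 nor exponent 4 can be attained in time $2^{o(n)}\operatorname{poly}(1/\varepsilon)$ for quadratics on $[0,1]^n$, where at most $n$ constraints are degenerate.

(ii) Unless P = NP, exponent 5 cannot be attained in time $\operatorname{poly}(n,1/\varepsilon)$ for quartics on the unit ball.

(iii) Unless P = NP, exponent 4 cannot be attained in time $\operatorname{poly}(n,1/\varepsilon)$ for cubics subject to three inequalities of degree at most two, if one feasible point is allowed to be irregular.

**Proof:** Let a graph have $n$ vertices, edge set $\mathcal E$ and clique number $c$. Deciding whether $c\ge k$, for a given $k\ge2$, is NP-hard. Under the exponential time hypothesis it cannot be done in time $2^{o(n)}$ [16]. By [17], the maximum of $2\sum_{il\in\mathcal E}x^ix^l$ on the unit simplex is $1-1/c$.

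For (i), take
$$f(x)=\Big(1-\frac1{k-1/2}\Big)\Big(\sum_ix^i\Big)^2-2\sum_{il\in\mathcal E}x^ix^l.$$
For (ii), replace each $x^i$ by its square. For (iii), let $u$ have one coordinate for each vertex and each edge, and take
$$f(s,u)=as^3-\sum_{il\in\mathcal E}u^iu^lu^{il},\qquad\|u\|^2\le s^2,\quad0\le s\le1.$$
Only the origin is irregular. By the Cauchy-Schwarz inequality and [17], the maximum of the last sum on the unit ball is $(\frac2{27}(1-1/c))^{1/2}$. Choose a rational $a$ in the middle third of the interval between the values for $c=k-1$ and $c=k$.

In each case $f$ is homogeneous of a degree $e<q$. The feasible set is star shaped about $0$ and lies in a ball about $0$ of radius $D=\operatorname{poly}(n)$. There is a $\gamma=1/\operatorname{poly}(n)$ such that $f(x)\ge\gamma\|x\|^e$ on the feasible set if $c<k$, while $f(z)\le-\gamma$ at some feasible $z$ if $c\ge k$.

Choose $t=1/\operatorname{poly}(n)\le1$ with $2Dt\le\frac12$ and $K(2Dt)^q\le\gamma t^e/3$. Choose $r=1/\operatorname{poly}(n)\le Dt$ such that $|f|<\gamma t^e/3$ on $\|x\|\le r$. Let $x$ satisfy (15), with $K\varepsilon\le\gamma t^e/3$ and $D\sqrt\varepsilon\le\frac12$.

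If $c\ge k$, the choice $x'=tz$ shows that $\|x\|>r$. If $c<k$, the choice $x'=(1-\sqrt\varepsilon)x$ gives
$$\gamma\|x\|^e\le K(D^q+1)\sqrt\varepsilon.$$
For a suitable $\varepsilon=1/\operatorname{poly}(n)\le r/8$, this implies $\|x\|\le r/2$. The norm of the returned point therefore decides whether $c\ge k$. □

## Conclusion

For uniformly regular iterates, the subspace condition in the theorem of Mukai and Polak can be replaced by third order minimality over the whole feasible set. No further derivatives need be evaluated, and the quadratic rate is kept. In the finite bound, the only exponential factor comes from the nearly degenerate constraints.

Some restrictions should be kept in mind. Methods such as [4] and [12] reach their weaker conclusion under weaker constraint qualifications than ours. Our operation counts assume exact real arithmetic, whereas Proposition 3 concerns Turing machines. Finally, the polynomials in our bounds have high degree, and the method has not been tested numerically.

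## References

[1] A.A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions", Advances in Mathematics 397 (2022) 108119.

[2] A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope", Mathematical Programming 195 (2022) 783-792.

[3] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization", arXiv:1602.05908 (2016).

[4] R. Andreani, G. Haeser, A. Ramos and P.J.S. Silva, "A second-order sequential optimality condition associated to the convergence of optimization algorithms", IMA J. Numerical Analysis 37 (2017) 1902-1929.

[5] D. Bienstock and A. Michalka, "Polynomial solvability of variants of the trust-region subproblem", Proc. ACM-SIAM Symposium on Discrete Algorithms (2014) 380-390.

[6] R.G. Bland, D. Goldfarb and M.J. Todd, "The ellipsoid method: a survey", Operations Research 29 (1981) 1039-1091.

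[7] C. Cartis, N.I.M. Gould and Ph.L. Toint, "Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization", arXiv:1705.07285 (2017).

[8] C. Cartis, N.I.M. Gould and Ph.L. Toint, "Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints", arXiv:1811.01220 (2018).

[9] N. Dimou and M.J. O'Neill, "A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization", arXiv:2604.02747 (2026).

[10] L. Ding and S.J. Wright, "On squared-variable formulations", arXiv:2310.01784 (2023).

[11] F. Facchinei and S. Lucidi, "Convergence to second order stationary points in inequality constrained optimization", Mathematics of Operations Research 23 (1998) 746-766.

[12] P.E. Gill, V. Kungurtsev and D.P. Robinson, "A stabilized SQP method: global convergence", IMA J. Numerical Analysis 37 (2017) 407-443.

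[13] N.I.M. Gould and Ph.L. Toint, "A note on the convergence of barrier algorithms to second-order necessary points", Mathematical Programming 85 (1999) 433-438.

[14] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian", arXiv:2204.01448 (2022).

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[16] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?", J. Computer and System Sciences 63 (2001) 512-530.

[17] T.S. Motzkin and E.G. Straus, "Maxima for graphs and a new proof of a theorem of Turán", Canadian J. Mathematics 17 (1965) 533-540.

[18] H. Mukai and E. Polak, "A second order method for the general nonlinear programming problem", Memorandum ERL-M562, University of California, Berkeley (1975).

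[19] K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming", Mathematical Programming 39 (1987) 117-129.

[20] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes", CORE Discussion Paper 2003/71 (2003).

[21] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed. (Springer, New York, 2006).

[22] M. Nouiehed, J.D. Lee and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization", arXiv:1810.02024 (2018).

[23] Y. Pei, Y. Lin, S. Fu, Z. Li and D. Zhu, "A second-order descent interior-point algorithm for optimization with general inequality constraints", arXiv:2612.44691.
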